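# Constant-Factor Optimal Mixture Inner Product Spaces and Their Construction from Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture inner product space represents each realization of a Hilbert valued random element by its own number of leading coefficients in one ordered basis. We determine, up to constants, how small the mean of this number can be, and show how to reach it from data. The covariance eigenbasis can require an infinite mean dimension where a mean of one suffices. In contrast, one pass of thresholded Gram–Schmidt orthogonalization through independent, fully observed trajectories is near-optimal for every distribution, without moment, smoothness or eigenvalue conditions. If some basis approximates almost all trajectories within $\varepsilon$ using $k$ coefficients on average, then for any $a>1$ the procedure with threshold $a\varepsilon$ uses at most $87ka/(a-1)$ in expectation. For exact representation the bound is $2k$. With suitably growing thresholds, it comes within a factor $1+\eta$ of the $L^p$ error of any approximation with mean dimension $k\ge1$, using $O_{p,\eta}(k)$ coefficients on average. Up to constants and the same enlargement of the tolerance, the optimal mean dimension equals $\sum_n (r_n/n)^2$, where $r_n$ is the expected dimension needed to approximate $n$ trajectories. Finally, no single basis need be near-optimal at all tolerances, and we give an exact integral test for the unavoidable loss.

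**Key words and phrases:** Adaptive Truncation; Basis; Functional Data Analysis; Gram–Schmidt; Trajectory Representation.

**AMS Subject Classification:** 62R10, 62H25, 41A46

## 1 Introduction

Most methods for functional data begin by replacing each trajectory with finitely many expansion coefficients. When all trajectories receive the same number of coefficients, the choice of basis is settled by the Karhunen–Loève theorem. The eigenbasis of the covariance operator minimizes mean squared error at every length, and its eigenvalues give the minimum (Hsing and Eubank, 2015). Estimation of this basis and selection of the common length are well understood (Hall and Vial, 2006; Li *et al.*, 2013; Reiß and Wahl, 2020).

Lin *et al.* (2018) proposed to let the length vary with the trajectory. Their mixture inner product space (MIPS) is the union of the nested spaces spanned by the initial segments of an ordered basis. They proved that every random element is a uniform limit of MIPS-valued ones, and that under a mild condition a variable length is strictly more parsimonious than a fixed one. For implementation they used the eigenbasis, which is the generating basis under their model. The counterpart of the Karhunen–Loève theorem remained open. For a given distribution, which MIPS is the most parsimonious, how parsimonious is it, and can it be found from data?

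In this paper we answer these questions up to constant factors, for arbitrary distributions. The eigenbasis is not the answer (Proposition 1). The optimum is governed by the growth of the approximate rank of a sample (Theorem 1). A near-optimal basis must in general depend on the required accuracy (Theorem 2). The main results, Theorems 3 and 4, show that such a basis is obtained by reading independent trajectories once and adding each one that is not yet well approximated. Except in the case of exact representation, the comparison allows the error to exceed that of the competitor by a factor that may be chosen arbitrarily close to one.

The procedure itself is not new. With a constant threshold it is the online sparsification rule of Engel *et al.* (2004). Sun *et al.* (2012) bounded the total number of retained elements in terms of covariance eigenvalues. Binev *et al.* (2011) compared the related greedy algorithm with Kolmogorov widths of compact sets. Closest in method are Chierichetti *et al.* (2017) and Bhaskara and Kumar (2018), who repeatedly sample among the columns of a matrix that are not yet covered. Their target is one prescribed rank, and their number of columns carries a logarithmic factor. These works do not consider trajectory-specific dimensions.

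For exact representation of finitely many vectors, our problem is a matroid linear ordering problem. Deterministic algorithms with ratio 2 are known for it (Iwata *et al.*, 2012; Farhadi *et al.*, 2021). They rest on submodularity of the rank, which is lost at any positive tolerance. A different adaptive scheme keeps a fixed number of largest coefficients of a Gaussian vector (Mallat and Zeitouni, 2011; Litvak and Tikhomirov, 2018), and we do not address it. We are not aware of an earlier constant-factor guarantee for the mean dimension at a positive tolerance.

The paper is organized as follows. Section 2 studies the optimal MIPS of a known distribution. Section 3 constructs a near-optimal one from functional data. Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2 Optimal Mixture Inner Product Spaces

Let $H$ be a real, separable, infinite-dimensional Hilbert space, and let $X$ be an $H$-valued random element with law $P$. No condition is imposed on $P$. Let $X_1,X_2,\ldots$ be independent copies of $X$, independent of $X$. For $a>1$ we write
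$$\kappa_a=\frac{a}{a-1}.$$

### 2.1 Mean Dimension and the Eigenbasis

A *basis* is a finite or infinite orthonormal sequence $\Phi=(\phi_1,\phi_2,\ldots)$. Let $H_k$ be the span of its members with index at most $k$, so that $H_0=\{0\}$. The associated MIPS is $\bigcup_k H_k$. Completeness is immaterial: inserting a missing direction after every $L$th member multiplies the dimensions below by at most $1+1/L$.

For a MIPS-valued $Y$, let $K(Y)$ be the least $k$ with $Y\in H_k$. Its mean $EK(Y)$ is the measure of parsimony used by Lin *et al.* (2018). For a tolerance $\varepsilon\ge0$, put
$$K_\varepsilon(x,\Phi)=\inf\{k\ge0:\operatorname{dist}(x,H_k)\le\varepsilon\},\qquad \mathcal K(\varepsilon)=\inf_\Phi EK_\varepsilon(X,\Phi).$$
Thus $\mathcal K(\varepsilon)$ is the smallest mean dimension of a MIPS-valued $Y$ with $\|X-Y\|\le\varepsilon$ almost surely.

An *eigenbasis* consists of the covariance eigenvectors in order of decreasing eigenvalue. It may be far from optimal.

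**Proposition 1.**

1. *For each $0<\varepsilon<1$ there is a symmetric $X$ with $\|X\|\le1$ and $\mathcal K(\varepsilon)\le1$, such that $EK_\tau(X,\Phi)=\infty$ for every eigenbasis $\Phi$ and every $\tau<1$.*
2. *For each integer $d\ge2$ there is a bounded symmetric $X$ with $\mathcal K(0)\le2$, such that every $Y$ in the MIPS of an eigenbasis has $EK(Y)\ge d/4$ or $E\|X-Y\|\ge\sqrt d/4$.*

The reason is that eigenvalues rank directions by variance. Mean dimension depends instead on how many trajectories a direction helps to complete.

### 2.2 A Formula for the Optimal Mean Dimension

Let $R_n(\varepsilon)$ be the smallest dimension of a subspace lying within $\varepsilon$ of each of $X_1,\ldots,X_n$, and let $r_n(\varepsilon)=ER_n(\varepsilon)$. This is the common dimension that a sample of size $n$ requires. Its growth determines the best trajectory-specific dimension.

**Theorem 1.** *For every $P$, every $\varepsilon\ge0$ and every $a>1$,*
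$$\frac{\mathcal K(a\varepsilon)}{4\kappa_a^2}\;\le\;\sum_{n=1}^\infty\left\{\frac{r_n(\varepsilon)}{n}\right\}^2\;\le\;8\,\mathcal K(\varepsilon).\tag{1}$$
*If $\varepsilon=0$, the factor $\kappa_a^2$ may be omitted.*

Square-root growth is therefore critical. Suppose $r_n(\varepsilon)$ is of order $n^\gamma$ with $\gamma>0$, so that no common dimension achieves tolerance $\varepsilon$. If $\gamma<1/2$, a finite mean dimension suffices at every tolerance larger than $\varepsilon$. If $\gamma\ge1/2$, none suffices at tolerance $\varepsilon$.

Taking $\varepsilon=0$ describes the MIPS model without reference to a basis.

**Corollary 1.** *$X$ lies almost surely in some MIPS if and only if $r_n(0)/n\to0$. The MIPS can be chosen with finite mean dimension if and only if $\sum_n\{r_n(0)/n\}^2<\infty$.*

### 2.3 One Basis for All Tolerances

For a common dimension, one eigenbasis is optimal at all levels of accuracy. The next result gives the exact price of asking for one basis when the dimension varies.

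**Theorem 2.** *Let $g:[1,\infty)\to(0,\infty)$ be nondecreasing.*

1. *If $\int_1^\infty dx/g(x)<\infty$, there is a constant $C_g$ such that every $X$ has a basis $\Phi$ with*
$$EK_\varepsilon(X,\Phi)\le C_g\,g(\max\{1,\mathcal K(\varepsilon)\})$$
*for all $\varepsilon\ge0$ with $\mathcal K(\varepsilon)<\infty$.*
2. *If $\int_1^\infty dx/g(x)=\infty$, there is a symmetric $X$ with $\|X\|\le1$ and $\mathcal K(\varepsilon)\le1/\varepsilon$ for $0<\varepsilon\le1$, such that for every basis $\Phi$ and every $a\ge1$,*
$$\limsup_{\varepsilon\downarrow0}\frac{EK_{a\varepsilon}(X,\Phi)}{g(1/\varepsilon)}=\infty.$$

For example, $g(x)=x(1+\log x)^{1+\eta}$ can always be achieved for $\eta>0$, while $g(x)=x(1+\log x)$ cannot. A constant-factor construction must therefore be told the desired accuracy.

## 3 Application to Functional Data Analysis

We now regard $X_1,X_2,\ldots$ as fully observed trajectories, typically with $H=L^2(D)$ for an interval $D$. The law $P$ is unknown.

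### 3.1 Fitting Algorithm

Fix thresholds $0\le\tau_0\le\tau_1\le\cdots$. Start with $m=0$ and $V_0=\{0\}$, and process the trajectories in order.

1. Compute the scores of $X_t$ on $\hat\phi_1,\ldots,\hat\phi_m$ in turn. Stop at the first $j\in\{0,\ldots,m\}$ with $\operatorname{dist}(X_t,V_j)\le\tau_j$, and represent $X_t$ by $K_t=j$ scores.
2. If there is no such $j$, *accept* $X_t$. Let $\hat\phi_{m+1}$ be its normalized residual from $V_m$, and put $V_{m+1}=\operatorname{span}(\hat\phi_1,\ldots,\hat\phi_{m+1})$. Set $K_t=m+1$ and increase $m$ by one.

Processing $X_t$ takes at most $K_t+1$ inner products, apart from forming a new basis vector. No covariance operator is estimated.

The whole sequence produces a basis $\hat\Phi$. If it is finite, we let $V_m$ remain constant from its length onwards. For the new trajectory $X$, define
$$\hat K=\inf\{m\ge0:\operatorname{dist}(X,V_m)\le\tau_m\},$$
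and let $\hat Y$ be the projection of $X$ onto $V_{\hat K}$ when $\hat K<\infty$. Expectations of these quantities are taken over both $X$ and the sample.

### 3.2 Optimality

The first result concerns uniform approximation.

**Theorem 3.** *Let $\varepsilon\ge0$, $a>1$ and $\tau_m=a\varepsilon$ for all $m$. The following hold for every $P$.*

1. *$E\hat K\le32e\,\kappa_a\,\mathcal K(\varepsilon)$, where $32e<87$.*
2. *For every $q\ge1$ there is a constant $C_q$, depending only on $q$, such that for every basis $\Phi$,*
$$E\hat K^q\le C_q\,\kappa_a^q\,EK_\varepsilon(X,\Phi)^q.$$
3. *If $\varepsilon=0$, then $E\hat K\le2\,\mathcal K(0)$.*

The second concerns errors of order $p$, including mean squared error. Here a competitor may also distribute its error unevenly over the trajectories. Letting the thresholds grow accounts for this.

**Theorem 4.** *Let $1\le p<\infty$, $\lambda>0$ and $\tau_m=\{\lambda(m+1)\}^{1/p}$. There is an absolute constant $C$ such that for every $P$, every $0<\eta\le1$, and every $Y$ that is jointly distributed with $X$ and takes values in a fixed MIPS,*
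$$E\|X-\hat Y\|^p\le\lambda(1+E\hat K)\le(1+\eta)E\|X-Y\|^p+Cp\,\eta^{-4}\lambda\max\{1,EK(Y)\},$$
*whenever the right side is finite.*

Suppose some $Y$ has $E\|X-Y\|^p\le\varepsilon^p$ and $EK(Y)\le k$, where $\varepsilon>0$ and $k\ge1$. The choice $\lambda=\eta^5\varepsilon^p/(Cpk)$ then gives
$$E\|X-\hat Y\|^p\le(1+2\eta)\varepsilon^p,\qquad E\hat K\le3Cp\,\eta^{-5}k.$$
So varying the single parameter $\lambda$ traces the optimal trade-off between error and mean dimension, up to these factors. By Proposition 1, the eigenbasis admits no such guarantee.

These bounds also control finite samples.

**Proposition 2.** *For all thresholds, all $t\ge1$ and all $n\ge0$,*
$$EK_t\le E\hat K,\qquad \Pr(X_{n+1}\text{ is accepted})\le\{E\hat K/(n+1)\}^{1/2}.$$

The error in representing $X_t$ is at most $\tau_{K_t}$. Hence parts 1 and 3 of Theorem 3, and Theorem 4, hold for each observed trajectory at every sample size. The second inequality bounds the probability that the basis built from $n$ trajectories does not yet represent a new one. Neither bound involves the magnitude of $X$.

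Two features of Theorem 3 cannot be improved for this algorithm.

**Proposition 3.** *The constant 2 in part 3 of Theorem 3 is the smallest possible. For $\varepsilon>0$ and $a>1$, the supremum of $E\hat K$ over laws with $\mathcal K(\varepsilon)\le1$ is at least $(a^2-1)^{-1}-1$. Thus $\kappa_a$ has the correct order as $a\downarrow1$.*

## 4 Discussion and Concluding Remarks

A trajectory-specific dimension changes the problem of choosing a basis. Eigenvalues are replaced by sample ranks, the basis depends on the accuracy, and the observed trajectories themselves supply near-optimal directions. Given the sample, $\hat Y$ is MIPS-valued. It therefore has the mixture density of Lin *et al.* (2018) whenever the conditional densities of its scores exist.

Bounded preprocessing error is covered by our results. If an independently reconstructed trajectory $X'$ satisfies $\|X'-X\|\le\zeta$, then $K_{\varepsilon+\zeta}(X',\Phi)\le K_\varepsilon(X,\Phi)$, so Theorem 3 applies with $\varepsilon+\zeta$. Sparse designs, where individual reconstruction is impossible, are not covered.

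We do not claim that the constant $32e$ or the power of $\eta$ is sharp. Our guarantees are worst-case comparisons, and they do not imply that the algorithm improves on the eigenbasis for a particular distribution.

## Appendix: Technical Proofs

The two lemmas below drive the analysis. The first is a leave-one-out bound, related to the sampling lemmas of Chierichetti *et al.* (2017) and Bhaskara and Kumar (2018). It plays the role that the star number plays in the analysis of selective sampling by Hanneke (2016).

**Lemma 1.** *Let $\varepsilon\ge0$ and $a>1$. Suppose $y_1,\ldots,y_N$ lie within $\varepsilon$ of a subspace $V$ of dimension at most $k$. Then at most $\kappa_ak$ indices $i$ satisfy*
$$\operatorname{dist}(y_i,\operatorname{span}\{y_j:j\ne i\})>a\varepsilon.$$

*Proof.* Discard the other vectors, which can only increase these distances, and relabel the rest $y_1,\ldots,y_s$. They are linearly independent, so $s\le k$ if $\varepsilon=0$.

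Let $\varepsilon>0$. Let $W$ be their span and $w_1,\ldots,w_s\in W$ the dual system, with $\langle w_i,y_j\rangle=1_{i=j}$. The norm of $w_i$ is the reciprocal of the distance from $y_i$ to the span of the others, so $\|w_i\|<1/(a\varepsilon)$. Let $\Pi$ be the orthogonal projection onto $W\cap V^\perp$. Its rank is at least $s-k$, and $\|\Pi y_i\|\le\operatorname{dist}(y_i,V)\le\varepsilon$. Computing its trace in the basis $(y_i)$ of $W$ gives
$$s-k\le\operatorname{tr}\Pi=\sum_{i=1}^s\langle\Pi y_i,w_i\rangle\le s/a.\qquad\square$$

For the algorithm, let $Z_1,Z_2,\ldots$ be the accepted trajectories, and put
$$A_m=\{x:\operatorname{dist}(x,V_m)>\tau_m\},\qquad M_m=P(A_m),\qquad u_m=EM_m=\Pr(\hat K>m).$$
The sets $A_m$ decrease with $m$. If $M_m>0$, then $Z_{m+1}$ exists almost surely and has law $P(\cdot\mid A_m)$ given $Z_1,\ldots,Z_m$. If $M_m=0$, almost surely nothing more is accepted, and all later $M_j$ vanish.

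**Lemma 2.** *Let $m\ge0$, $\ell\ge1$, $s>0$, $a>1$ and $0\le a\varepsilon\le\tau_m$. Let $V$ be a fixed subspace of dimension at most $k$, and put $\delta=\Pr\{\operatorname{dist}(X,V)>\varepsilon\}$. Then*
$$u_{m+\ell-1}\le\exp\left(\frac{\kappa_ak}{s\ell}\right)(\delta+s\,u_m).\tag{2}$$

*Proof.* Put $\kappa=\kappa_ak$ and $I=\{x:\operatorname{dist}(x,V)\le\varepsilon\}$. Call a finite sequence a *chain* if each member is at distance greater than $a\varepsilon$ from the span of its predecessors. Subsequences of chains are chains.

Consider any $i$ points of $I$. At most $\kappa^i$ of their $i!$ orderings are chains. Indeed, by Lemma 1 there are at most $\kappa$ choices for the last point, then at most $\kappa$ for the last of the remaining points, and so on. By symmetry of product measure, for any Borel set $A$ the chains in $(A\cap I)^i$ have $P^i$-measure at most $P(A)^i\kappa^i/i!$.

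Now classify sequences of length $\ell$ by the positions at which they lie in $I$. Since $\kappa^i/i!\le s^ie^{\kappa/s}$,
$$P^\ell(\text{chains in }A^\ell)\le\sum_{i=0}^\ell\binom\ell i\delta^{\ell-i}P(A)^i\frac{\kappa^i}{i!}\le e^{\kappa/s}\{\delta+sP(A)\}^\ell.\tag{3}$$

Condition on $Z_1,\ldots,Z_m$, and write $E_m$ for conditional expectation. On the event $M_{m+\ell-1}>0$, the sequence $(Z_{m+1},\ldots,Z_{m+\ell})$ is a chain in $A_m^\ell$. On that event its density with respect to $P^\ell$ is
$$\prod_{j=0}^{\ell-1}\frac{1\{z_{j+1}\in A_{m+j}\}}{M_{m+j}},$$
where $A_{m+j}$ and $M_{m+j}$ are functions of $z_1,\ldots,z_j$. Multiplication by $\prod_jM_{m+j}$ cancels the denominators. Jensen's inequality, monotonicity of $M_j$ and (3) therefore give
$$(E_mM_{m+\ell-1})^\ell\le E_m\prod_{j=0}^{\ell-1}M_{m+j}\le e^{\kappa/s}(\delta+sM_m)^\ell.$$
Take $\ell$th roots and then expectations. $\square$

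**Proof of Proposition 1.** All vectors denoted by $e$ or $f$ with distinct labels are orthonormal, and signs are symmetric.

For part 1, put $m_b=2^b\lceil3/\varepsilon^2\rceil$ and $d_b=4^bm_b$ for $b\ge1$. Let $X=\pm e_{b,i}$ with probability $1/(d_bm_b)$ for each $i\le m_b$. Let $X=\pm\varepsilon f_{b,j}$ with probability $2^{-b-1}/d_b$ for each $j\le d_b$. Give the remaining mass to $0$.

Listing only the $e_{b,i}$, in order of $b$, shows that $\mathcal K(\varepsilon)\le\sum_b2m_b/d_b<1$. The eigenvalue of $f_{b,j}$ is $\varepsilon^22^{-b-1}/d_b$, which exceeds the eigenvalue $1/(d_bm_b)$ of $e_{b,i}$. So $e_{b,i}$ is orthogonal to the first $d_b$ members of any eigenbasis. For $\tau<1$, each $b$ thus contributes at least one to $EK_\tau(X,\Phi)$.

For part 2, let $X=\pm\sqrt d\,e_0$ with probability $1-1/d$, and $X=\pm d^2e_j$ with probability $d^{-2}$ for each $1\le j\le d$. The order $e_0,e_1,\ldots,e_d$ has mean dimension at most 2. An eigenbasis has $e_0$ in position $d+1$. If $EK(Y)<d/4$, then $\Pr\{K(Y)>d\}<1/4$. With probability at least $1/4$ we then have both $X=\pm\sqrt d\,e_0$ and $Y\perp e_0$. $\square$

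**Proof of Theorem 1.** Write $r_n=r_n(\varepsilon)$. This sequence is nondecreasing, and adding subspaces shows that $r_{2n}\le2r_n$.

*Upper bound.* Fix $\Phi$ such that $K=K_\varepsilon(X,\Phi)$ has finite mean. Adjoining to $H_k$ the observations that are farther than $\varepsilon$ from it gives
$$r_n\le k+n\Pr(K>k).\tag{4}$$
Let $k(v)$ be the least $k$ with $\Pr(K>k)\le v$, so that $\int_0^\infty k(v)\,dv=EK$. By (4) with $k=k(v/2)$, the inequality $r_n/n>v$ forces $n<2k(v/2)/v$. Hence
$$\sum_n(r_n/n)^2=\int_0^\infty2v\,\#\{n:r_n/n>v\}\,dv\le4\int_0^\infty k(v/2)\,dv=8EK.$$

*Lower bound.* We combine the maximal volume principle (Goreinov and Tyrtyshnikov, 2001) with an exchangeability argument of the kind in Gärtner and Welzl (2001).

Let $\varepsilon>0$. For $S\subset\{1,\ldots,n\}$, let $w(S)$ be the volume of the parallelepiped spanned by $(X_i)_{i\in S}$, divided by $(a\varepsilon)^{|S|}$, with $w(\emptyset)=1$. Let $S_n$ be a maximizer of $w$ of smallest size, with remaining ties broken by a fixed rule. Let $W_n$ be the span of its members.

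Deleting a member of $S_n$ strictly decreases $w$. So each member is farther than $a\varepsilon$ from the span of the others, and Lemma 1 gives $|S_n|\le\kappa_aR_n(\varepsilon)$.

If $\operatorname{dist}(X_{n+1},W_n)>a\varepsilon$, then $w(S_n\cup\{n+1\})>w(S_n)$. In that case the index $n+1$ belongs to every maximizer for the sample of size $n+1$. At most $|S_{n+1}|$ indices have this property. By exchangeability,
$$E|S_n|\le\kappa_ar_n,\qquad\Pr\{\operatorname{dist}(X,W_n)>a\varepsilon\}\le\frac{\kappa_ar_{n+1}}{n+1}.\tag{5}$$
For $\varepsilon=0$, take $S_n$ to be a maximal linearly independent subset. The same argument gives (5) with 1 in place of $\kappa_a$.

Assume that the series in (1) converges. Apply the construction to independent samples of sizes $2^j-1$, $j\ge0$, and call the selected sets of vectors $T_0=\emptyset,T_1,T_2,\ldots$. Orthonormalize their concatenation, omitting dependent vectors, to obtain a random basis $\Phi$.

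Let $F_j$ be the event that $X$ is farther than $a\varepsilon$ from the span of $T_j$. By (5), $\Pr(F_j)\le\kappa_a2^{-j}r_{2^j}\to0$. So almost surely some $F_j$ fails, and stopping at the first such $j$ shows that
$$K_{a\varepsilon}(X,\Phi)\le\sum_{j\ge0}|T_{j+1}|\,1_{F_j}.$$
The two factors in each term are independent. Since $\sum_{2^j\le n<2^{j+1}}n^{-2}\ge2^{-j-1}$,
$$EK_{a\varepsilon}(X,\Phi)\le\kappa_a^2\sum_j2^{-j}r_{2^{j+1}}r_{2^j}\le2\kappa_a^2\sum_j2^{-j}r_{2^j}^2\le4\kappa_a^2\sum_n(r_n/n)^2.$$
Some realization of $\Phi$ does at least as well as the average. $\square$

**Proof of Corollary 1.** Inequality (4) holds for every basis. If $X$ lies in a MIPS, it gives $r_n(0)/n\to0$. Conversely, this limit implies $\Pr(F_j)\to0$ in the construction above. So for almost every realization of $\Phi$, $X$ lies almost surely in its MIPS. The second assertion is (1) with $\varepsilon=0$. $\square$

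**Proof of Theorem 2.** We use two preliminary facts.

*Interleaving.* This is the time-sharing device of Levin (1973). Take countably many bases $\Phi_j$, with weights $\theta_j>0$ of finite sum $\Theta$. Give the $i$th member of $\Phi_j$ the key $i/\theta_j$. List all vectors by increasing key and orthonormalize. At most $s\Theta$ vectors have key at most $s$, so the resulting basis satisfies
$$K_\varepsilon(x,\Phi)\le(\Theta/\theta_j)\,K_\varepsilon(x,\Phi_j)\quad\text{for all }x,\ \varepsilon\text{ and }j.\tag{6}$$

*Compactness.* If $\varepsilon_n\to\varepsilon$ and $\Phi^{(n)}$ are bases, there is a basis $\Phi$ with
$$EK_\varepsilon(X,\Phi)\le\liminf_nEK_{\varepsilon_n}(X,\Phi^{(n)}).\tag{7}$$
To see this, pad finite bases with zeros. Pass to a subsequence attaining the lower limit along which $\phi_i^{(n)}$ converges weakly to some $\psi_i$ for every $i$. Let $U_k=\operatorname{span}(\psi_1,\ldots,\psi_k)$. The projection onto $H_k^{(n)}$ of any vector orthogonal to $U_k$ tends to zero. Hence $\liminf_n\operatorname{dist}(x,H_k^{(n)})\ge\operatorname{dist}(x,U_k)$ for every $x$. Orthonormalize $(\psi_i)$, and apply Fatou's lemma to $\sum_k\Pr\{\operatorname{dist}(X,H_k^{(n)})>\varepsilon_n\}$ to obtain (7).

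Since $g$ is nondecreasing, the integral of $1/g$ converges exactly when $\sum_j2^j/g(2^j)$ does.

*Part 1.* For $j\ge0$, let $\varepsilon_j$ be the infimum of the tolerances with $\mathcal K(\varepsilon)\le2^{j+1}$, omitting $j$ if there are none. By (7), some $\Phi_j$ has $EK_{\varepsilon_j}(X,\Phi_j)\le2^{j+1}$. Interleave these bases with weights $\theta_j=2^j/g(2^j)$.

Given $\varepsilon$, take the least $j\ge0$ with $\mathcal K(\varepsilon)\le2^{j+1}$. Then $\varepsilon\ge\varepsilon_j$ and $2^j\le\max\{1,\mathcal K(\varepsilon)\}$. By (6), $EK_\varepsilon(X,\Phi)\le2\Theta g(2^j)$. So $C_g=2\sum_{j\ge0}2^j/g(2^j)$ suffices.

*Part 2.* Partition the positive integers into consecutive finite blocks $B_1,B_2,\ldots$ such that
$$\sum_{l\in B_b}\frac{2^l}{g(2^{l+b})}\ge b.\tag{8}$$
Put $D_b=4^{\max B_b}$ and $h_b=\sum_{D_b<i\le D_b^2}1/i$. Then $h_b\ge\log(D_b/2)\ge\log2$.

Take orthonormal vectors $e_{l,i}$ for $l\in B_b$ and $D_b<i\le D_b^2$. Let
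$$X=\pm2^{-l}e_{l,i}\quad\text{with probability}\quad\frac{2^l}{12h_bi^2}.$$
Level $l$ has mass at most $2^{-l}/(12\log2)$, so the total is less than one. Give the remaining mass to $0$.

At tolerance $\varepsilon$, only the levels with $2^l<1/\varepsilon$ need any coefficients. If there are any, let $L$ be the largest. Interleave the sequences $(e_{l,i})_i$, $l\le L$, with weights $2^{(l-L)/2}$, whose sum is less than $2+\sqrt2$. By (6),
$$\mathcal K(\varepsilon)\le(2+\sqrt2)\sum_{l\le L}2^{(L-l)/2}\,\frac{2^l}{12}\le\frac{(2+\sqrt2)^2}{12}\,2^L<\frac1\varepsilon.$$

Now fix any basis $\Phi$. Put $\varepsilon_l=2^{-l-1}$, $k_{l,i}=K_{\varepsilon_l}(2^{-l}e_{l,i},\Phi)$ and $G_l=EK_{\varepsilon_l}(X,\Phi)$. If $k_{l,i}\le k$, the projection of $e_{l,i}$ onto $H_k$ has squared norm at least $3/4$. These squared norms sum to at most $k$, so at most $4k/3$ pairs satisfy $k_{l,i}\le k$. Block $b$ contains at most $D_b^3$ pairs, and therefore
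$$\sum_{l\in B_b}\sum_i\frac1{k_{l,i}}\le\frac43(1+3\log D_b)\le10h_b.$$

If $G_l$ is finite, the Cauchy–Schwarz inequality gives
$$h_b^2\le\sum_i\frac{k_{l,i}}{i^2}\sum_i\frac1{k_{l,i}}\le\frac{12h_bG_l}{2^l}\sum_i\frac1{k_{l,i}}.$$
It follows that $\sum_{l\in B_b}2^l/G_l\le120$. By (8), some $l\in B_b$ has $G_l\ge b\,g(2^{l+b})/120$.

For this $l$ take $\varepsilon=\varepsilon_l/a$. When $b$ is large, $1/\varepsilon\le2^{l+b}$, and so $EK_{a\varepsilon}(X,\Phi)\ge b\,g(1/\varepsilon)/120$. Let $b\to\infty$. $\square$

**Proof of Theorem 3.** Fix $\Phi$ and $q\ge1$, and write $K=K_\varepsilon(X,\Phi)$. Put
$$s=\frac1{2^{q+1}\sqrt e},\qquad\gamma=\frac s{2\kappa_a}.$$
Apply Lemma 2 with $\ell=m+1$, $k=\lfloor\gamma(m+1)\rfloor$ and $V=H_k$. The exponent in (2) is at most $1/2$, so
$$u_{2m}\le\sqrt e\,\Pr\{K>\gamma(m+1)\}+2^{-q-1}u_m.$$

Let $\Sigma_L=\sum_{m<L}(m+1)^{q-1}u_m$. Group the terms $2m$ and $2m+1$, and use $u_{2m+1}\le u_{2m}$. Since $\sum_{j\ge1}j^{q-1}\Pr(K>\gamma j)\le\gamma^{-q}EK^q$,
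$$\Sigma_L\le\Sigma_{2L}\le2^q\sum_{m<L}(m+1)^{q-1}u_{2m}\le2^q\sqrt e\,\gamma^{-q}EK^q+\tfrac12\Sigma_L.$$
As $\Sigma_L$ is finite, the last term can be absorbed on the left. Also $E\hat K^q\le q\sup_L\Sigma_L$. Hence
$$E\hat K^q\le q\,2^{q+1}\sqrt e\,(2^{q+2}\sqrt e\,\kappa_a)^q\,EK^q.$$
This proves part 2. For $q=1$ the constant is $32e\kappa_a$, which proves part 1.

Part 3 uses a pairwise comparison like that for the move-to-front rule (Sleator and Tarjan, 1985). Let $m(t)$ be the number of acceptances among the first $t$ trajectories. Almost surely, each stage $m$ with $X\in A_m$ ends with exactly one acceptance. So for any thresholds,
$$\hat K=\sum_{t\ge0}1\{X\in A_{m(t)},\ X_{t+1}\in A_{m(t)}\}.\tag{9}$$

Let $\varepsilon=0$, and write $K(x)=K_0(x,\Phi)$ for a basis with $EK(X)<\infty$. Given $X_1,\ldots,X_t$, the pair $(X,X_{t+1})$ is exchangeable. So imposing $K(X_{t+1})\le K(X)$ retains at least half the expectation of each term in (9). Thus
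$$E\hat K\le2E\,\#\{m:K(Z_m)\le K(X)\}.$$
The accepted trajectories counted here are linearly independent and lie in $H_{K(X)}$. There are at most $K(X)$ of them. $\square$

**Proof of Theorem 4.** The first inequality follows from $\|X-\hat Y\|\le\tau_{\hat K}$. For the second, let $H_k$ be the spaces of the MIPS containing $Y$. Put
$$\theta=\eta/20,\qquad a=(1+\theta)^{1/p},\qquad\gamma=\theta^3/\kappa_a,\qquad\lambda'=\lambda\,\frac{1-\theta}{1+\theta}.$$

For $j\ge1$ let $j'=\lceil(1-\theta)j\rceil$. Apply Lemma 2 with
$$m=j'-1,\quad\ell=j-j'+1\ge\theta j,\quad s=\theta,\quad k=\lfloor\gamma j\rfloor,\quad V=H_k,\quad\varepsilon=\tau_m/a.$$
The exponent in (2) is at most $\theta$, and $\varepsilon^p\ge\lambda'j$. On the event $K(Y)\le k$ we have $\operatorname{dist}(X,H_k)\le\|X-Y\|$. Therefore
$$u_{j-1}\le e^\theta\left[\Pr\{K(Y)>\gamma j\}+\Pr\{\|X-Y\|^p>\lambda'j\}+\theta u_{j'-1}\right].$$

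We have $j'\le j$, and the map $j\mapsto j'$ takes each value at most twice. Sum over $j\le L$, absorb the last term, and let $L\to\infty$. This gives
$$(1-2\theta e^\theta)\,E\hat K\le e^\theta\left\{\frac{EK(Y)}\gamma+\frac{E\|X-Y\|^p}{\lambda'}\right\}.$$
Since $\theta\le1/20$,
$$\frac{e^\theta(1+\theta)}{(1-\theta)(1-2\theta e^\theta)}\le e^{6\theta}\le1+\eta.$$
Finally, $\kappa_a\le1+p/\log(1+\theta)\le3p/\theta$, so $1/\gamma\le3p\theta^{-4}$. Multiply the bound on $E\hat K$ by $\lambda$ and add $\lambda$ to both sides. $\square$

**Proof of Proposition 2.** We have $K_t=\sum_{m\le m(t-1)}1\{X_t\in A_m\}$, and $X_t$ is independent of the earlier trajectories. So $EK_t\le\sum_mu_m=E\hat K$. By (9) and monotonicity,
$$E\hat K=\sum_{t\ge0}EM_{m(t)}^2\ge(n+1)(EM_{m(n)})^2.$$
The probability that $X_{n+1}$ is accepted is $EM_{m(n)}$. $\square$

**Proof of Proposition 3.** Let $e_0,e_1,\ldots$ be orthonormal.

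For the first assertion, let $s=\lceil d^{2/3}\rceil$ and let $N$ be uniform on $\{s+1,\ldots,s+d\}$. Put $X=\sum_{j=1}^N\xi_je_j$, with standard normal $\xi_j$ independent of each other and of $N$. Then $\mathcal K(0)\le s+(d+1)/2$.

Consider the values of $N$ for $X_1,\ldots,X_{d-1},X$. Their empirical distribution function has uniform error $O_p(d^{-1/2})$. So with probability tending to one, at most $k$ of them are $\le k$, simultaneously for all $k$. On this event the $j$th smallest is at least $j$ for every $j$. The $d$ vectors are then almost surely linearly independent, and $\hat K\ge d$. Hence $\liminf_{d\to\infty}E\hat K/\mathcal K(0)\ge2$.

For the second assertion, let $X=\varepsilon(e_0+e_J)$, with $J$ uniform on $\{1,\ldots,d\}$. Then $\mathcal K(\varepsilon)\le1$. The squared distance from one such vector to the span of $m$ others, all with distinct indices, is $\varepsilon^2\{1+1/(m+1)\}$. This exceeds $a^2\varepsilon^2$ as long as $m+1<(a^2-1)^{-1}$. Any fixed number of draws have distinct indices with probability tending to one. So $\liminf_{d\to\infty}E\hat K\ge(a^2-1)^{-1}-1$. $\square$

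## References

Bhaskara, A. and Kumar, S. (2018). Low rank approximation in the presence of outliers. *arXiv:1804.10696*.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2011). Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis* **43** 1457–1472.

Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R. and Woodruff, D. P. (2017). Algorithms for $\ell_p$ low-rank approximation. *Proceedings of the 34th International Conference on Machine Learning*.

Engel, Y., Mannor, S. and Meir, R. (2004). The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing* **52** 2275–2285.

Farhadi, M., Gupta, S., Sun, S., Tetali, P. and Wigal, M. C. (2021). Hardness and approximation of submodular minimum linear ordering problems. *arXiv:2108.00914*.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* **25** 569–590.

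Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* **280** 47–51.

Hall, P. and Vial, C. (2006). Assessing the finite dimensionality of functional data. *Journal of the Royal Statistical Society, Series B* **68** 689–705.

Hanneke, S. (2016). Refined error bounds for several learning algorithms. *Journal of Machine Learning Research* **17**(135) 1–55.

Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Wiley.

Iwata, S., Tetali, P. and Tripathi, P. (2012). Approximating minimum linear ordering problems. *Proceedings of APPROX 2012*.

Levin, L. A. (1973). Universal sequential search problems. *Problems of Information Transmission* **9** 265–266.

Li, Y., Wang, N. and Carroll, R. J. (2013). Selecting the number of principal components in functional data. *Journal of the American Statistical Association* **108** 1284–1294.

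Lin, Z., Müller, H.-G. and Yao, F. (2018). Mixture inner product spaces and their application to functional data analysis. *The Annals of Statistics* **46** 370–400.

Litvak, A. E. and Tikhomirov, K. (2018). Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. *The Annals of Applied Probability* **28** 2083–2104.

Mallat, S. and Zeitouni, O. (2011). A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction. *arXiv:1109.0489*.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *The Annals of Statistics* **48** 1098–1123.

Sleator, D. D. and Tarjan, R. E. (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM* **28** 202–208.

Sun, Y., Gomez, F. and Schmidhuber, J. (2012). On the size of the online kernel sparsification dictionary. *arXiv:1206.4623*.
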